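# A subquadratic feasible descent algorithm for finite element semidefinite programs with few low modes and bounded mass ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a linear cost under sparse linear inequalities and a lower bound on the fundamental frequency of a structure whose stiffness and mass depend affinely on the design. Let $r$ bound the number of modes that a feasible design has below $\sqrt2$ times the prescribed frequency. Let $\kappa$ bound the ratio of the largest to the smallest admissible mass matrix. From a strictly feasible point, a randomized feasible descent algorithm reaches accuracy $\varepsilon$ by solving $O(\kappa r^4L^3)$ linear programs with the sparsity of the mesh. Here $L$ is logarithmic in the size $N$, the scaling of the problem and $1/\varepsilon$. For a fixed elastic body with fixed positive sizing bounds, $r$ and $\kappa$ do not depend on the mesh. Up to powers of $L$, the whole optimization then takes $N^{3/2}$ arithmetic operations on shape-regular plane meshes and $N^{11/6}$ on solid ones. Multiple eigenvalues and degenerate solutions are allowed. A second algorithm needs no bound on $\kappa$ and solves each interior point Newton system at the cost of $(rL)^{O(1)}$ sparse factorizations.

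## 1 Introduction

The subject of this paper is the semidefinite program

$$
\min_{x\in\mathbb R^n} c^\top x\quad\text{s.t.}\quad l\le x\le u,\quad Cx\le d,\quad S(x):=K(x)-M(x)\succeq0, \tag{1}
$$

where $l\ge0$, the matrix $C$ has $m$ rows, and

$$
K(x)=\sum_{e=1}^n x_eK_e,\qquad M(x)=M_0+\sum_{e=1}^n x_eM_e .
$$

The matrices $K_e,M_e,M_0$ are sparse, positive semidefinite and of order $q$. We put $N=n+q+m$. When $K$ is the stiffness matrix and $M$ is the mass matrix times the square of a prescribed circular frequency, (1) is minimum weight design under a frequency constraint [2, 3].

Roche, Herskovits, Bazán and Zúñiga [1] designed their feasible direction algorithm to exploit the finite element structure of such constraints. For bandwidth $b$, one of their iterations takes about $(2b+1)nq^2+n^3/6$ operations. On a square mesh this is of order $N^{7/2}$, while a classical sparse structural analysis takes $N^{3/2}$. We ask how close the cost of the whole optimization can be brought to that of an analysis.

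The answer involves two parameters, defined in Section 2. The *modal number* $r$ counts the modes near the prescribed frequency. The *mass ratio* $\kappa$ compares $M(u)$ with $M(l)$, and equals one for a fixed mass. We assume that the mesh graph has bounded degree and that a strictly feasible point is given.

Our first result reduces (1) to a polylogarithmic number of linear programs on the same mesh, when $r$ and $\kappa$ are bounded. It rests on an iteration that solves static design problems and contracts a duality gap by the factor $87/88$, whatever the mesh. Our second result is a preconditioner with constant condition number for the Newton system of the logarithmic barrier. It needs no bound on $\kappa$.

The table gives total operation counts, without logarithmic factors. Here $\omega\in(2,2.38]$ is an admissible exponent for matrix multiplication.

| Structure | Earlier bound, any $r,\kappa$ | Theorem 2, bounded $r,\kappa$ | Theorem 3, bounded $r$ |
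|---|---|---|---|
| Shape-regular plane mesh | $N^{2.9}$ [4] | $N^{3/2}$ | $N^{(1+\omega)/2}$ |
| Shape-regular solid mesh | $N^{2.9}$ [4] | $N^{11/6}$ | $N^{1/2+2\omega/3}$ |
| Treewidth $\tau$ | $N\tau^{2\omega+1/2}$ [5] | $N\tau^{(\omega+1)/2}$ | $N^{3/2}\tau^{\omega-1}$ |

The bound of Song and Zhang [4] is for general sparse semidefinite programs. Chordal methods [5, 6] use the graph, but on a plane mesh $\tau$ is of order $\sqrt N$ and their bounds exceed $N^3$. We know of no earlier subquadratic high-accuracy bound for (1) on plane or solid meshes, even for bounded $r$ and $\kappa$.

The closest work to our second result is on low-rank preconditioning [7, 8, 9]. The estimate in [8] depends on the condition number left after the outlying eigenvalues are removed, which grows under mesh refinement. We use the same kind of splitting, but measure the remainder against $K(x)$.

The reduction also uses known ideas. Treating a low-rank load matrix through a Schur complement is standard in robust truss design [10]. Replacing inertia by static loads recalls the equivalent static loads method [11], and our iteration is related to the DC algorithm [12]. We recover a design from cutting planes as in [13], approximate quadratic cones by the construction of Ben-Tal and Nemirovski [14], and use the linear programming solver of Dong et al. [15].

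Section 2 contains definitions and auxiliary results. Section 3 presents the algorithm, Section 4 proves its convergence and Section 5 counts its operations. Section 6 removes the bound on the mass ratio. Section 7 applies the results to elastic bodies.

## 2 Basic concepts

### 2.1 Notation

We write $\langle U,W\rangle=\operatorname{tr}(U^\top W)$ and $\|U\|^2=\langle U,U\rangle$. The polytope defined by the linear constraints of (1) is $X$, and the optimal value is $v^*$. A design is *strictly feasible* if all scalar inequalities are strict and $S(x)\succ0$.

We count exact real operations, including comparisons, square roots and Gaussian samples.

### 2.2 Definitions

**Definition 1** The *mesh graph* $\mathcal G$ has one vertex for each element $e$, each degree of freedom $i$ and each row $j$ of $C$. It joins $e$ to $i$ when row $i$ of $K_e$ or $M_e$ is nonzero, and $e$ to $j$ when $C_{je}\ne0$.

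**Definition 2** The *modal number* $r$ is the least positive integer such that, at every strictly feasible $x$, at most $r$ eigenvalues of $K(x)^{-1}M(x)$ exceed $1/2$. A *mass ratio* is a number $\kappa\ge1$ such that $M(u)\preceq\kappa M(l)$.

The algorithms do not need to know $r$. Their analysis uses the eigenvalue count only at the iterates.

**Definition 3** Let $1/2\le\alpha<1$. A graph is *$\alpha$-separable* if every subgraph with $\nu$ vertices and nonnegative vertex weights has a set of $O(\nu^\alpha)$ vertices whose deletion leaves components of at most $2/3$ of the total weight. We require this set to be computable in nearly linear time.

**Definition 4** A linear program in inequality form is *local of width $w$* if its variables and inequalities can be attached to the vertices of $\mathcal G$ as follows. Each vertex carries at most $w$ of each. An inequality at a vertex involves only variables at that vertex and its neighbours.

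### 2.3 Some auxiliary results

**Lemma 1** Let $K\succ0$ and $0\preceq M\preceq K$. Suppose that at most $r\ge1$ eigenvalues of $K^{-1}M$ exceed $1/2$. With probability at least $1-p$, one can compute a matrix $F$ with $s\le5r$ columns such that

$$
M\preceq\tfrac34K+FF^\top,\qquad FF^\top\preceq9K. \tag{2}
$$

This takes one factorization $K=JJ^\top$ and $O(r\log(q/p))$ steps. Each step consists of a product with $M$, two triangular solves and $O(qr)$ further operations.

*Proof* Put $B=J^{-1}MJ^{-\top}$, so that $0\preceq B\preceq I$. We select orthonormal vectors $v_1,v_2,\dots$ in turn. Let $\Pi$ be the projector onto those already selected, and let $B'=(I-\Pi)B(I-\Pi)$. Stop if $B'=0$.

Otherwise, $O(\log(q/p))$ power iterations from a Gaussian vector give a unit vector $v\in\ker\Pi$ with $v^\top Bv\ge0.9\,\lambda_{\max}(B')$, except with probability $p/(q+1)$ [16]. Select $v$ if $v^\top Bv>0.6$, and stop if not. At the end $B'\preceq\frac23I$.

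If $s$ vectors were selected, then $0.6s$ is at most the sum of the $s$ largest eigenvalues of $B$. This sum is at most $(s+r)/2$, so $s\le5r$. Young's inequality gives

$$
B\preceq9\,\Pi B\Pi+\tfrac98B'\preceq9\Pi+\tfrac34I .
$$

Take $F=3J[v_1,\dots,v_s]$, or a single zero column if nothing was selected. ∎

The next lemma is a block form of a familiar leverage score inequality.

**Lemma 2** Let $P_e\succeq0$ have rank at most $k$, with $\sum_eP_e\preceq I$. Then $\|\sum_et_eP_e\|^2\le k\sum_et_e^2$ for all real $t_e$.

*Proof* Since $\langle P_e,P_f\rangle\ge0$ and $2t_et_f\le t_e^2+t_f^2$, the left side is at most $\sum_et_e^2\langle P_e,\sum_fP_f\rangle\le\sum_et_e^2\operatorname{tr}P_e$. Each trace is at most $k$. ∎

The *row graph* of a matrix joins two rows that have nonzero entries in a common column.

**Lemma 3** Consider $\min\{a^\top z:Az=b,\ z^-\le z\le z^+\}$ with $\nu$ variables and $A$ of full row rank. Suppose some feasible point is at distance at least $\varrho$ from every bound. Put $R=\|z^+-z^-\|$ and let $0<\epsilon\le1/2$. With high probability, a feasible point with objective error at most $\epsilon\|a\|R$ can be found in

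1. $\tilde O\big(\nu^{1/2+2\alpha}\log(R/\varrho\epsilon)\big)$ operations, if the row graph is $\alpha$-separable;
2. $\tilde O\big(\nu\tau^{(\omega+1)/2}\log(R/\varrho\epsilon)\big)$ operations, if a tree decomposition of the row graph of width $\tau$ is given.

Here $\tilde O$ hides polylogarithmic factors.

*Proof* These are Theorems 1.2 and 1.4 of [15]. ∎

## 3 An algorithm that solves only static design problems

### 3.1 Basic ideas

**Assumption 1** The degrees in $\mathcal G$ are at most a constant $k$. Each nonzero off-diagonal entry of $M_0$ couples two degrees of freedom adjacent to a common element.

**Assumption 2** A point $x^0$ and a number $\Gamma\ge2$ are given. All entries of the data are at most $\Gamma$ in absolute value. Every scalar inequality of (1) has slack at least $1/\Gamma$ at $x^0$, and $S(x^0)\succeq I/\Gamma$.

**Assumption 3** A mass ratio $\kappa$ is given. Enlarging $\Gamma$ if necessary, we suppose $\kappa\le\Gamma$.

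Fix $\varepsilon\in(0,1)$ and put $L=\log(N\Gamma/\varepsilon)$. We call a bound *moderate* if it is $e^{O(L)}$, and a tolerance *moderate* if its reciprocal is $e^{O(L)}$. All the bounds below are polynomial in $N\Gamma/\varepsilon$, so the tolerances can be fixed in advance.

Let $\bar x$ be the current strictly feasible design, and let $F$ be given by Lemma 1 for $K(\bar x)$ and $M(\bar x)$. We search in a reduced copy of $X$,

$$
\bar X=(1-\theta)\bar x+\theta X,\qquad\theta=\frac1{16\kappa}.
$$

Define

$$
\hat S(x)=S(x)+FF^\top,\qquad\Phi(x)=F^\top\hat S(x)^{-1}F .
$$

We shall see that, on $\bar X$, the matrix $\hat S(x)$ is comparable to $K(x)$, and the matrix constraint is equivalent to $\Phi(x)\preceq I$. This new constraint has order $s\le5r$.

For a multiplier $Y\succeq0$ of order $s$, write $Y=Y_0Y_0^\top$ and $G=FY_0$. Up to a constant, the Lagrangian is

$$
P(x)=c^\top x+\langle Y,\Phi(x)\rangle=c^\top x+\langle G,\hat S(x)^{-1}G\rangle .
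$$

The negative mass term in $\hat S$ prevents us from writing this as a minimum of element energies. We therefore introduce a trial displacement $U\in\mathbb R^{q\times s}$, with energy and residual

$$
E(x,U)=c^\top x+2\langle G,U\rangle-\langle U,\hat S(x)U\rangle,\qquad R(x,U)=G-\hat S(x)U .
$$

Both are affine in $x$. The *static problem* at $U$ is

$$
\min_{x\in\bar X}\ V(x,U):=E(x,U)+8\,\langle R(x,U),K(x)^{-1}R(x,U)\rangle. \tag{3}
$$

This is a compliance problem for the original structure, with $s$ load cases that depend affinely on the design. Starting from $U^{(0)}=0$, we let $x^{(j)}\in\bar X$ solve (3) at $U^{(j)}$ with objective error at most $\sigma$, and set

$$
U^{(j+1)}=U^{(j)}+\tfrac1{11}K(x^{(j)})^{-1}R(x^{(j)},U^{(j)}). \tag{4}
$$

This iteration minimizes $P$ at a fixed linear rate. The multiplier has only $O(r^2)$ entries, so it can be found by cutting planes.

### 3.2 The algorithm

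**Parameters.** $\Delta=1+\sum_e|c_e|(u_e-l_e)$, $\ \delta=\theta\varepsilon/(14\Delta)$ and $\beta=22\,\Gamma\Delta\operatorname{tr}K(u)/\delta$. The tolerance $\sigma$ and the iteration counts are fixed in Section 4.

**Initial data.** $\bar x=x^0$.

**Step 1.** Condensation. Compute $F$ at $\bar x$ by Lemma 1.

**Step 2.** Search for the multiplier. Run $O(s^4L)$ steps of the ellipsoid method on $\mathcal Y=\{Y\succeq0:\operatorname{tr}Y\le\beta\}$, starting from the ball $\|Y\|\le\beta$. At a centre outside $\mathcal Y$, use a separating cut. At a centre $Y_i\in\mathcal Y$:

(i) Run $O(L)$ iterations of (3)–(4) for $Y=Y_i$. Call the last design $z_i$.

(ii) Compute $\Phi_i$ with $\Phi(z_i)\preceq\Phi_i\preceq\Phi(z_i)+(\delta/\beta)I$.

(iii) Put $\ell_i(Y)=c^\top z_i+\langle Y,\Phi_i-I\rangle$ and keep the half-space $\ell_i(Y)\ge\ell_i(Y_i)$. If $\ell_i$ is constant, end Step 2.

**Step 3.** Combination of designs. Find convex weights $\pi_i$ that minimize

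$$
\sum_i\pi_ic^\top z_i+\beta\max\Big\{0,\lambda_{\max}\Big(\sum_i\pi_i\Phi_i-I\Big)\Big\} \tag{5}
$$

within $\delta$. Set $z=\sum_i\pi_iz_i$.

**Step 4.** Update. Set $x^+=(1-\delta)z+\delta x^0$. If $c^\top\bar x-c^\top x^+<\theta\varepsilon/2$, return $\bar x$. Otherwise set $\bar x:=x^+$ and go to Step 1.

## 4 Global convergence

Assumptions 1–3 hold in this section, and we suppose that the calls to Lemma 1 succeed. We shall prove by induction that $\bar x$ is strictly feasible and $\bar x\ge\delta x^0$. Both properties hold initially. They imply, for $x\in\bar X$,

$$
x_e\ge\lambda_0,\qquad K(x)\succeq\lambda_0I,\qquad\text{where }\lambda_0=\delta/(2\Gamma). \tag{6}
$$

**Lemma 4** For all $x\in\bar X$,

$$
\tfrac18K(x)\preceq\hat S(x)\preceq11K(x). \tag{7}
$$

The map $\Phi$ is convex on $\bar X$ in the semidefinite order. Moreover, $S(x)\succeq0$ if and only if $\Phi(x)\preceq I$. If $\Phi(x)\preceq(1+t)I$ with $t\ge0$, then $S(x)\succeq-11tK(x)$.

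*Proof* Write $x=(1-\theta)\bar x+\theta y$ with $y\in X$, and $\bar K=K(\bar x)$. Since $y\ge0$, we have $K(x)\succeq\frac{15}{16}\bar K$. Also,

$$
M(y)\preceq M(u)\preceq\kappa M(l)\preceq\kappa M(\bar x)\preceq\kappa\bar K .
$$

Together with (2), this gives

$$
M(x)-FF^\top\preceq\big(\tfrac34+\tfrac1{16}\big)\bar K\preceq\tfrac{13}{15}K(x).
$$

Hence $\hat S(x)\succeq\frac2{15}K(x)$. In the other direction, $\hat S(x)\preceq K(x)+9\bar K\preceq11K(x)$. This proves (7).

For any vector $a$, we have $a^\top\Phi(x)a=\max_v\{2v^\top Fa-v^\top\hat S(x)v\}$, which is convex in $x$. Finally, $\Phi(x)\preceq(1+t)I$ is equivalent to $FF^\top\preceq(1+t)\hat S(x)$, that is, to $S(x)\succeq-t\hat S(x)$. ∎

Fix $Y\in\mathcal Y$ and define

$$
P^*=\min_{\bar X}P,\qquad D(U)=\min_{x\in\bar X}E(x,U),\qquad\gamma=\tfrac1{88}.
$$

For all $W$ we have the identity

$$
E(x,U+W)=E(x,U)+2\langle R(x,U),W\rangle-\langle W,\hat S(x)W\rangle. \tag{8}
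$$

Maximizing over $W$ gives $P=E+\langle R,\hat S^{-1}R\rangle$. By (7),

$$
E(x,U)\le P(x)\le V(x,U). \tag{9}
$$

In particular, $D(U)\le P^*$. The next lemma is the main step.

**Lemma 5** Let $x^*$ solve (3) exactly, with value $V^*$, and put $U^*=U+\frac1{11}K(x^*)^{-1}R(x^*,U)$. Then

$$
P^*-D(U^*)\le(1-\gamma)\big(P^*-D(U)\big),\qquad V^*-P^*\le87\big(P^*-D(U)\big). \tag{10}
$$

If $\hat x\in\bar X$ solves (3) within $\sigma$, and $\hat U$ is the corresponding update (4), then

$$
\|\hat U-U^*\|\le\gamma\sqrt{8\sigma/\lambda_0}. \tag{11}
$$

*Proof* Define

$$
\psi(x,W)=E(x,U)+2\langle R(x,U),W\rangle-\tfrac18\langle W,K(x)W\rangle .
$$

This function is affine in $x$. Wherever $K(x)\succ0$, its maximum over $W$ is $V(x,U)$, attained at $W(x)=8K(x)^{-1}R(x,U)$.

Put $W^*=W(x^*)$, so that $U^*=U+\gamma W^*$. The affine function $\psi(\cdot,W^*)$ lies below the differentiable function $V(\cdot,U)$ and touches it at $x^*$. It is therefore the tangent at $x^*$. First order optimality gives

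$$
\psi(x,W^*)\ge V^*\qquad\text{for all }x\in\bar X. \tag{12}
$$

By (7), (8) and $11\gamma=1/8$, every $x\in\bar X$ satisfies

$$
\begin{aligned}
E(x,U^*)&\ge E(x,U)+2\gamma\langle R(x,U),W^*\rangle-11\gamma^2\langle W^*,K(x)W^*\rangle\\
&=(1-\gamma)E(x,U)+\gamma\,\psi(x,W^*).
\end{aligned}
$$

Minimizing over $x$ and using (12), we obtain

$$
D(U^*)\ge(1-\gamma)D(U)+\gamma V^* .
$$

The first inequality of (10) now follows from $V^*\ge P^*$, and the second from $D(U^*)\le P^*$.

For the last assertion, put $\hat W=W(\hat x)$. Completing the square and using (12),

$$
\tfrac18\langle\hat W-W^*,K(\hat x)(\hat W-W^*)\rangle=V(\hat x,U)-\psi(\hat x,W^*)\le\sigma .
$$

Since $\hat U-U^*=\gamma(\hat W-W^*)$, (11) follows from (6). ∎

**Lemma 6** There is a moderate tolerance $\sigma$ such that, for every $Y\in\mathcal Y$, iteration (3)–(4) gives $P(x^{(j)})\le P^*+3\delta$ after $O(L)$ steps.

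*Proof* The norm of $G$ is moderate, by (2) and $\operatorname{tr}Y\le\beta$. Since $\bar x\in\bar X$,

$$
D(U)\le c^\top\bar x+2\|G\|\,\|U\|-\tfrac18\lambda_0\|U\|^2 .
$$

Thus $\mathcal U=\{U:D(U)\ge D(0)-1\}$ lies in a ball of moderate radius. On the ball whose radius is larger by one, the functions $E(x,\cdot)$ have a common moderate Lipschitz constant, and so does $D$.

If $U\in\mathcal U$, then $U^*\in\mathcal U$ by (10). By (11), we can choose a moderate $\sigma\le\delta$ such that $D(\hat U)\ge D(U^*)-\gamma^2\delta$ whenever $U\in\mathcal U$.

Put $e_j=P^*-D(U^{(j)})$. As long as $U^{(j)}\in\mathcal U$, we have $e_{j+1}\le(1-\gamma)e_j+\gamma^2\delta$. Induction gives

$$
e_j\le(1-\gamma)^je_0+\gamma\delta\le e_0+1,
$$

so all iterates remain in $\mathcal U$. By (9) and (10),

$$
P(x^{(j)})-P^*\le87e_j+\sigma\le87(1-\gamma)^je_0+2\delta .
$$

The result follows because $e_0\le P(\bar x)-D(0)$ is moderate. ∎

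Let $\bar v$ be the least cost of a feasible design in $\bar X$.

**Lemma 7** The design $z$ of Step 3 belongs to $\bar X$ and satisfies

$$
c^\top z+\beta\max\{0,\lambda_{\max}(\Phi(z)-I)\}\le\bar v+6\delta. \tag{13}
$$

*Proof* Feasible designs in $\bar X$ satisfy $\Phi\preceq I$. Hence $P^*-\operatorname{tr}Y\le\bar v$ for all $Y\in\mathcal Y$. Lemma 6 and Step 2(ii) give $\ell_i(Y_i)\le\bar v+4\delta$.

The oscillations of the functions $\ell_i$ on $\mathcal Y$ have a common moderate bound. Choose a moderate tolerance $\zeta\in(0,1)$ whose product with this bound is at most $\delta$.

The set $\mathcal Y$ has dimension $p=s(s+1)/2$ and contains a ball of radius $\beta/(4s)$. Each ellipsoid step multiplies the volume by at most $e^{-1/(2p+2)}$; for $p=1$ the method is bisection. After $O(p^2L)$ steps, the volume is less than $\zeta^p\operatorname{vol}\mathcal Y$.

Take any $Y\in\mathcal Y$. Some point $Y'$ of $(1-\zeta)Y+\zeta\mathcal Y$ has then been cut off. Since $Y'\in\mathcal Y$, this happened in Step 2(iii), so $\ell_i(Y')<\ell_i(Y_i)$ for some $i$. By the choice of $\zeta$, we have $\ell_i(Y)\le\ell_i(Y')+\delta$. Therefore

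$$
\max_{Y\in\mathcal Y}\min_i\ell_i(Y)\le\bar v+5\delta .
$$

This also holds if Step 2 ends with a constant $\ell_i$. By the minimax theorem, the left side equals the minimum of (5). Finally, $\Phi(z)\preceq\sum_i\pi_i\Phi_i$ by convexity, and (13) follows. ∎

**Theorem 1** Under Assumptions 1–3, and provided the calls to Lemma 1 succeed, the algorithm generates strictly feasible designs with decreasing cost. Each iteration satisfies

$$
c^\top x^+-v^*\le(1-\theta)(c^\top\bar x-v^*)+\theta\varepsilon/2. \tag{14}
$$

The algorithm stops after $O(\kappa L)$ iterations and $O(\kappa r^4L^3)$ static problems. The design returned has cost at most $v^*+\varepsilon$.

*Proof* Put $t=\max\{0,\lambda_{\max}(\Phi(z)-I)\}$. The cost varies by at most $\Delta-1$ on $X$, and $6\delta\le1$. So (13) gives $t\le\Delta/\beta$. By Lemma 4 and the choice of $\beta$,

$$
S(z)\succeq-\frac{\delta}{2\Gamma}I,\qquad S(x^+)=(1-\delta)S(z)+\delta S(x^0)\succeq\frac{\delta}{2\Gamma}I .
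$$

The scalar inequalities are strict at $x^+$, and $x^+\ge\delta x^0$. This completes the induction announced at the start of the section.

Let $x^{\rm opt}$ solve (1). The design $(1-\theta)\bar x+\theta x^{\rm opt}$ is feasible and belongs to $\bar X$. Hence $\bar v\le(1-\theta)c^\top\bar x+\theta v^*$. Moreover,

$$
c^\top x^+\le c^\top z+\delta\Delta\le\bar v+7\delta\Delta=\bar v+\theta\varepsilon/2 .
$$

This proves (14), which can be rewritten as

$$
c^\top\bar x-c^\top x^+\ge\theta(c^\top\bar x-v^*)-\theta\varepsilon/2 .
$$

The stopping test therefore implies $c^\top\bar x-v^*<\varepsilon$.

By (14), the error is at most $\varepsilon$ after $\lceil\theta^{-1}\log(2\Delta/\varepsilon)\rceil$ iterations. Each accepted step lowers the cost by at least $\theta\varepsilon/2$, so at most $2/\theta$ more steps are accepted. Each iteration solves $O(r^4L^2)$ static problems. ∎

The proof uses no uniqueness, strict complementarity or simplicity of the active eigenvalue.

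## 5 Implementation details

### 5.1 Writing the static problem as a linear program

We call a linear program *well scaled* if its coefficients are moderately bounded, its variables are restricted to a moderate box, and some point satisfies all inequalities and bounds with slack $e^{-O(L)}$.

**Proposition 1** For a moderate tolerance $\sigma$, problem (3) can be solved within $\sigma$ by finding a feasible point with objective error at most $\sigma/3$ in one well scaled local linear program of width $O(rL)$.

*Proof* We use $y\in X$ as the variable, with $x=(1-\theta)\bar x+\theta y$. Write $K_e=\sum_{j=1}^kg_{ej}g_{ej}^\top$, where $g_{ej}$ is supported on the neighbours of $e$. For $R\in\mathbb R^q$ and $\mu>0$, the complementary energy identity reads

$$
R^\top(K(x)+\mu I)^{-1}R=\min_f\Big\{\sum_{e,j}\frac{f_{ej}^2}{x_e}+\frac1\mu\Big\|R-\sum_{e,j}f_{ej}g_{ej}\Big\|^2\Big\}. \tag{15}
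$$

The minimizer is $f_{ej}=x_eg_{ej}^\top(K(x)+\mu I)^{-1}R$. The left side lies below $R^\top K(x)^{-1}R$ by at most $\mu\|R\|^2/\lambda_0^2$.

Apply (15) to each column of $R(x,U)$. The matrix $U$ has moderate norm by the proof of Lemma 6. We can thus choose a moderate $\mu$ so that $V$ is underestimated by at most $\sigma/3$ on $\bar X$.

The terms $G$, $FF^\top U$ and $M_0U$ in $R(x,U)$ do not depend on $x$. Row $i$ of $R(x,U)$ therefore depends only on the elements adjacent to $i$. The new objective is an affine function plus terms $8a^2/b$, with $O(r)$ terms at each vertex. In each term, $a$ and $b$ are affine functions of variables at that vertex and its neighbours, and $b\ge b_0:=\min\{\mu,\lambda_0\}$.

Replace each quotient $a^2/b$ by a variable $t$. Following [14], put $\varphi_j=\pi/2^{j+1}$ and impose

$$
\begin{gathered}
\xi_0\ge|2a|,\qquad\eta_0\ge|t-b|,\\
\xi_j\ge\xi_{j-1}\cos\varphi_j+\eta_{j-1}\sin\varphi_j,\qquad\eta_j\ge|\eta_{j-1}\cos\varphi_j-\xi_{j-1}\sin\varphi_j|\quad(1\le j\le J),\\
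\xi_J\le t+b+\rho,\qquad\eta_J\le\rho .
\end{gathered} \tag{16}
$$

These are linear inequalities. The tolerance $\rho\le1$ and the integer $J$ are chosen below. We need two facts.

First, in any solution of (16), the vectors $(\xi_j,\eta_j)$ are nonnegative and their norms do not decrease with $j$. Hence $\|(2a,t-b)\|\le t+b+2\rho$, and

$$
a^2/b\le t+\rho(t+b+\rho)/b. \tag{17}
$$

Second, let $t=a^2/b$ and take equalities in the first two lines of (16). Then $(\xi_j,\eta_j)$ has norm $t+b$, and by induction its polar angle lies in $[0,\varphi_j]$. So (16) holds if $(t+b)\varphi_J\le\rho/2$. Now add $\rho'=\rho/(8J+8)$ to the right side of each defining equality. Each step of the recursion is nonexpansive, so $(\xi_J,\eta_J)$ moves by at most $\sqrt2(J+1)\rho'\le\rho/4$. All inequalities in (16) then have slack at least $\rho'$.

Apply the second fact at two points: a minimizer of the new objective, and the point $y=x^0$, $f=0$. The resulting coordinates have a moderate bound that does not depend on $\rho$ or $J$. Restrict all variables to a box exceeding this bound by one. Next choose a moderate $\rho$ so that the errors (17) change the objective by at most $\sigma/3$ in this box. Then choose $J=O(L)$ so that $(t+b)\varphi_J\le\rho/2$ for every term at both points.

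The linear program is local of width $O(rL)$. The second point shows that it is well scaled. The first shows that its value is at most $V^*$. At each of its feasible points, $V$ exceeds the linear objective by at most $2\sigma/3$. ∎

### 5.2 Solving the linear programs

**Assumption 4** Either (a) $\mathcal G$ is $\alpha$-separable, or (b) a tree decomposition of $\mathcal G$ of width $\tau$ is given.

Define the following two costs.

| | Case (a) | Case (b) |
|---|---|---|
| $\mathcal T_{\rm LP}$ | $N^{1/2+2\alpha}$ | $N\tau^{(\omega+1)/2}$ |
| $\mathcal T_{\rm fac}$ | $N^{\alpha\omega}$ | $N\tau^{\omega-1}$ |

In both cases $\mathcal T_{\rm fac}\le\mathcal T_{\rm LP}$.

Consider a positive definite matrix with at most $w$ unknowns at each vertex of $\mathcal G$ and couplings at distance at most two. Enlarging separators or bags by their neighbours multiplies their size by at most $k+1$. Block nested dissection [17] therefore factors the matrix in $\tilde O(w^3\mathcal T_{\rm fac})$ operations. The same holds for quasi-definite matrices, which can be factored in any symmetric order [18].

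**Proposition 2** Under Assumptions 1 and 4, a well scaled local linear program of width $w$ can be solved to any moderate tolerance in $(wL)^{O(1)}\mathcal T_{\rm LP}$ operations, with high probability. The point returned is feasible.

*Proof* Add a slack variable, with a moderate upper bound, to each inequality. This gives the form in Lemma 3, with full row rank and moderate $R/\varrho$.

In case (b), replace each bag by the rows attached to its vertices and their neighbours. This is a tree decomposition of the row graph of width $O(w\tau)$, and Lemma 3 applies.

In case (a), we must make the separator constant independent of $w$. Give each variable one copy for each of its occurrences, and equate consecutive copies. Connect each copy to its inequality through a chain of $\ell+2$ further copies and equalities, where $\ell=\lceil w^{2/\alpha}\rceil$. The last copy of the chain is the one used in the inequality. The new program is equivalent, has $w^{O(1)}N$ variables, and still has full row rank and moderate $R/\varrho$.

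In the row graph, call the $\ell$ middle rows of a chain a *link*. Links are paths. Deleting them leaves *clusters*: a star for each original inequality, and a chain of triangles for each original variable. Each vertex of $\mathcal G$ carries $O(w^2)$ cluster rows and meets $O(w^2)$ links. Each link joins two different clusters, at equal or adjacent vertices.

It suffices to separate a connected weighted subgraph, say with $\nu$ rows. If it meets at most one cluster, it has treewidth at most two and a separator of constant size. Otherwise connectivity requires complete links, so it meets at most $2\nu/\ell$ clusters.

In that case, assign the weight of each cluster to its vertex of $\mathcal G$. Assign the weight of each piece of a link to the vertex of a cluster adjacent to it in the subgraph. The subgraph of $\mathcal G$ induced by these vertices has a separator $\Sigma$ of size $O((\nu/\ell)^\alpha)$.

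Delete the cluster rows at $\Sigma$ and both ends of each link that meets them. This removes $O(w^2(\nu/\ell)^\alpha)=O(\nu^\alpha)$ rows. Each remaining component either is a path inside a link, or has all its weight assigned to one component left by $\Sigma$. At most one such path has more than $2/3$ of the weight, and one more deletion splits it.

The construction takes nearly linear time. Thus the row graph is $\alpha$-separable with a constant independent of $w$, and Lemma 3 applies. ∎

### 5.3 Operation count

**Theorem 2** Under Assumptions 1–3, the static problems of the algorithm reduce to $O(\kappa r^4L^3)$ well scaled local linear programs of width $O(rL)$. If Assumption 4 also holds, then with probability at least $1-1/N$ the algorithm returns a strictly feasible design of cost at most $v^*+\varepsilon$ in

$$
\kappa\,(rL)^{O(1)}\,\mathcal T_{\rm LP}
$$

operations.

*Proof* The first assertion follows from Theorem 1 and Proposition 1. Proposition 2 bounds the cost of the linear programs. Step 1 and each update (4) need one factorization of a stiffness matrix and $(rL)^{O(1)}$ solves and products.

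For Step 2(ii), start from $W=0$ and repeat

$$
W:=W+\tfrac1{11}K(z_i)^{-1}\big(F-\hat S(z_i)W\big).
$$

By (7), the error contracts by $87/88$ in the $K(z_i)$ norm. After $O(L)$ steps, the symmetric part of $F^\top W$ is within $\delta/(2\beta)$ of $\Phi(z_i)$. Adding $\delta I/(2\beta)$ gives $\Phi_i$.

The ellipsoid updates and the convex problem (5) have size $(rL)^{O(1)}$ and moderate data and tolerances. They take $(rL)^{O(1)}$ operations.

Finally, there are $e^{O(L)}$ randomized calls. Use Lemma 1 with a small enough moderate $p$, and solve each linear program $O(L)$ times, keeping the best feasible output. A union bound gives the stated probability. ∎

When $M=0$, problem (1) is itself a linear program on $\mathcal G$. Any improvement of the exponent of $N$ in Theorem 2 would therefore also apply to these linear programs.

## 6 An algorithm for arbitrary mass ratio

We now drop Assumption 3. Consider the logarithmic barrier $\Psi(x)=\Psi_0(x)-\log\det S(x)$, where $\Psi_0$ is the logarithmic barrier of $X$. Let $H$ and $H_0$ be the Hessians of $\Psi$ and $\Psi_0$ at a strictly feasible point $x$. With $S_h=\sum_eh_e(K_e-M_e)$,

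$$
h^\top Hh=h^\top H_0h+\operatorname{tr}(S^{-1}S_hS^{-1}S_h).
$$

The last term is the dense matrix term in the reduced system of [1], for the multiplier $S^{-1}$. We shall solve systems with $H$ without forming it.

Take $F$ from Lemma 1 at $x$. By (2), $\hat S=S+FF^\top$ satisfies $\frac14K\preceq\hat S\preceq10K$. The Woodbury identity gives

$$
S^{-1}=\hat S^{-1}+UU^\top,\qquad UU^\top=S^{-1}F(I+F^\top S^{-1}F)^{-1}F^\top S^{-1},
$$

where $U$ has $s$ columns and is computed from a factorization of $S$. Define the preconditioner $Q$ by

$$
h^\top Qh=h^\top H_0h+2\langle S_hU,K^{-1}S_hU\rangle+\|U^\top S_hU\|^2. \tag{18}
$$

**Proposition 3** Under Assumption 1, at every strictly feasible point,

$$
\tfrac1{10}Q\preceq H\preceq65k\,Q .
$$

If Assumption 4 also holds, then, given $F$, the gradient $\nabla\Psi$, a product with $H$ and a solve with $Q$ each take $\tilde O(r^{O(1)}\mathcal T_{\rm fac})$ operations.

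*Proof* Substituting the expression for $S^{-1}$,

$$
h^\top Hh=h^\top H_0h+\operatorname{tr}(\hat S^{-1}S_h\hat S^{-1}S_h)+2\langle S_hU,\hat S^{-1}S_hU\rangle+\|U^\top S_hU\|^2 .
$$

The third term is between $1/10$ and $4$ times its counterpart in (18). The second is nonnegative and at most $16\|K^{-1/2}S_hK^{-1/2}\|^2$.

Apply Lemma 2, with $t_e=h_e/x_e$, to the two families

$$
x_eK^{-1/2}K_eK^{-1/2}\qquad\text{and}\qquad x_eK^{-1/2}M_eK^{-1/2}.
$$

Their ranks are at most $k$. The first family sums to $I$, and the second to at most $I$ because $M\preceq K$. Hence

$$
\|K^{-1/2}S_hK^{-1/2}\|^2\le4k\sum_e\frac{h_e^2}{x_e^2}\le4k\sum_e\frac{h_e^2}{(x_e-l_e)^2}\le4k\,h^\top H_0h .
$$

This proves the two inequalities.

Nested dissection computes $\det S(x)$ by a rational straight-line program of length $\tilde O(\mathcal T_{\rm fac})$. All first derivatives of such a program cost a constant multiple of its length [19]. Applying this once gives $\nabla\Psi$, and applying it to $h^\top\nabla\Psi$ gives $Hh$. Explicit recursions of this kind appear in [20].

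To solve with $Q$, define $B$ by $Bh=\operatorname{vec}(S_hU)$. The first two terms of (18) form a Schur complement of the quasi-definite matrix

$$
\begin{bmatrix}H_0&B^\top\\B&-\frac12I_s\otimes K\end{bmatrix}.
$$

This matrix has at most $s$ unknowns at each vertex and couplings at distance at most two. It is factored in $\tilde O(s^3\mathcal T_{\rm fac})$ operations. The last term of (18) has rank at most $s^2$, with factor entries $(U^\top(K_e-M_e)U)_{ij}$. The Woodbury identity accounts for it with $s^2$ further solves and a dense system of order $s^2$. ∎

**Theorem 3** Under Assumptions 1, 2 and 4, with probability at least $1-1/N$, a strictly feasible design of cost at most $v^*+\varepsilon$ can be computed in

$$
(rL)^{O(1)}\sqrt N\,\mathcal T_{\rm fac}
$$

operations.

*Proof* We use short-step path following [21, Chapter 4] for functions $t\,g^\top x+\Psi(x)$. The barrier parameter is $\vartheta=q+2n+m\le2N$. By Proposition 3, a constant number of preconditioned conjugate gradient steps gives the Newton step with relative error $1/100$ in the $H$ norm.

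Suppose the Newton decrement is $\lambda\le1/5$. The computed step has local norm $a\le1.01\lambda$. By self-concordance, the new point is strictly feasible and its decrement is at most

$$
\frac1{1-a}\Big(\frac\lambda{100}+\frac{a^2}{1-a}\Big)<\frac1{10}.
$$

Multiplying $t$ by $1\pm1/(20\sqrt\vartheta)$ then leaves the decrement below $1/5$.

Start at $x^0$ with $g=-\nabla\Psi(x^0)$ and $t=1$, where the decrement is zero. The dual local norm of any vector $g$ is at most $\|g\|\,\|u-l\|$. For this $g$ and for $c$, the bound is moderate. After $t$ has been decreased to a suitable moderate tolerance, we can therefore replace $g$ by $c$ while keeping the decrement below $1/5$.

Now increase $t$ to $2\vartheta/\varepsilon$. A point with decrement at most $1/10$ has cost at most $v^*+2\vartheta/t$. There are $O(\sqrt NL)$ steps in all. Lemma 1 and Proposition 3 bound the cost of each, and a union bound gives the probability. ∎

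## 7 Applications in structural optimization

Let a homogeneous linearly elastic body occupy a bounded connected Lipschitz polygon or polyhedron $\mathcal B$, clamped on a part of the boundary of positive measure. Let $\mathcal E(v)$ be the usual elastic energy integrand, positive definite in the strain of $v$.

Take conforming elements $\mathcal B_e$ of fixed order on a shape-regular mesh, and set

$$
v^\top K(x)v=\sum_ex_e\int_{\mathcal B_e}\mathcal E(v),\qquad v^\top M(x)v=\lambda^-\sum_e(\rho_0+\rho_1x_e)\int_{\mathcal B_e}|v|^2 .
$$

Here $\lambda^-$ is the prescribed lower bound on the first eigenvalue, and $\rho_0,\rho_1\ge0$ are the nonstructural and structural densities. The sizing bounds are $x^{\min}\le x_e\le x^{\max}$, with fixed $0<x^{\min}<x^{\max}$.

We also allow a bounded number of linear inequalities per node, each involving only elements that contain that node. Limits on the thickness jump between adjacent elements are an example.

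**Corollary 1** For this model, $r$ and $\kappa$ are bounded independently of the mesh. Under Assumption 2, with probability at least $1-1/N$, a strictly feasible design of cost at most $v^*+\varepsilon$ is found in $N^{3/2}L^{O(1)}$ operations in two dimensions and $N^{11/6}L^{O(1)}$ in three.

*Proof* We may take $\kappa=x^{\max}/x^{\min}$.

Suppose that $j$ eigenvalues of $K(x)^{-1}M(x)$ exceed $1/2$. On a $j$-dimensional space of admissible displacements, every nonzero $v$ then satisfies

$$
x^{\min}\int_{\mathcal B}\mathcal E(v)\le v^\top K(x)v<2v^\top M(x)v\le2\lambda^-(\rho_0+\rho_1x^{\max})\int_{\mathcal B}|v|^2 .
$$

By the min–max principle, the $j$th eigenvalue of the continuous elasticity operator is below $2\lambda^-(\rho_0+\rho_1x^{\max})/x^{\min}$. Korn's inequality and Rellich's theorem show that only finitely many eigenvalues lie below this number. This bounds $r$.

Shape regularity gives Assumption 1. By the geometric separator theorem [22], it also gives Assumption 4(a), with $\alpha=1/2$ in two dimensions and $\alpha=2/3$ in three. Theorem 2 completes the proof. ∎

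Theorem 2 also covers a fixed number of compliance constraints $f^\top K(x)^{-1}f\le\bar c$, provided Assumption 2 holds for the enlarged problem. Each adds a diagonal block $K(x)-ff^\top/\bar c$ to $S$. This raises $r$ by at most one and leaves $\kappa$ unchanged. The new part of $M_0$ may be dense, but Sections 3–5 use $M_0$ only through products with vectors, which still take linear time.

## 8 Conclusions

For bounded modal number and mass ratio, a frequency constraint costs only logarithmic factors more than linear programming on the same mesh. For plane sizing problems, the bound for the whole optimization has the exponent of one classical sparse structural analysis.

These are operation counts in exact arithmetic with fast matrix multiplication. The powers of $r$ and $L$ have not been optimized, and we report no numerical tests.

Theorems 2 and 3 allow zero lower bounds, but we have not proved that $r$ stays small in that case when the mass is distributed. The nonconvex stress and displacement constraints treated locally in [1] are not covered.
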